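# Parallax Detects Topology in Finite Rank: A Distortion Gap for Normed and Higher-Rank Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological parallax studies a model $K$ by comparing path lengths in $K$ with distances in an ambient space $V$. We ask whether a model can have a hole and yet show almost no parallax. Gromov ruled this out in Euclidean space. In other norms, shortest paths can bend at no cost, and his argument does not apply.

We prove that for each $n$ there is $\eta(n)>0$ such that, in every normed space of dimension at most $n$, every closed set of geodesic distortion less than $1+\eta(n)$ is contractible. The same holds for proper subsets of any metric space of combinatorial dimension at most $n$. Among injective metric spaces, such a gap for compact subsets characterizes finite combinatorial dimension.

These gaps follow from a deformation theorem that needs neither local compactness nor information below a chosen scale. It also gives a finite-sample certificate for models, and a higher-rank form of Rips's finiteness theorem: every group acting geometrically on a proper geodesic $(n,\delta)$-hyperbolic space is of type $F_\infty$. The constants come from a limit argument and are not explicit.

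## 1 Introduction

Let $K$ be the set of inputs accepted by a model on a metric space $(V,d)$, and let $X\subset K$ be a finite dataset. Write $d_K(x,y)$ for the infimum of the lengths of paths from $x$ to $y$ in $K$. An edge $e=(x,y)$ has two radii, $\rho_V(e)=d(x,y)/2$ and $\rho_K(e)=d_K(x,y)/2$. Smith, Catanzaro, Angeloro, Patel and Bendich [1] filter the Rips complex of $X$ by their difference, which we call the *parallax* of $e$. Their Void Lemma shows that a delayed homology death reveals a void.

A specification also needs the opposite implication: if little parallax is observed, there should be no hole to find. Our main contribution is this implication, in all degrees and with a fixed tolerance, for ambient spaces of finite rank. There are three consequences.

1. In a normed space of dimension at most $n$, a closed model with $\rho_K\le(1+\eta)\rho_V$ on all pairs is contractible, where $\eta>0$ depends only on $n$. The same is true of proper models in a space of combinatorial dimension at most $n$ (Theorem 5.2).
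2. Geodesic $(n,\delta)$-hyperbolic spaces are coarsely $k$-connected for every $k$, with linear control. Groups acting geometrically on proper ones are of type $F_\infty$ (Theorem 5.4).
3. In a finite-dimensional normed space, small parallax on the short edges of a dense finite sample excludes long-lived topological changes between the sampling scale and the tested scale (Corollary 6.1).

All three come from the Pushing Theorem 4.1.

### 1.1 Assumptions and Motivation

All spaces are nonempty, and models need not be solids. The *distortion* of $K$ is $\sup_{x\ne y}d_K(x,y)/d(x,y)$. Unless stated otherwise, $K$ carries the ambient metric $d$. A space is *proper* if its closed balls are compact. We use small parallax only through the following weaker condition.

**Definition 1.1 (Midpoints).** A metric space $K$ has *$\eta$-midpoints on $[s,t]$* if, whenever $x,y\in K$ and $s\le d(x,y)\le t$, some point of $K$ is within $(1+\eta)d(x,y)/2$ of both.

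The parallax complex is defined in [1] over any geodesic space, and the choice of space matters. A closed Euclidean model without parallax is convex. In the max norm, which is standard for adversarial perturbations, the graph of every 1-Lipschitz function has no parallax. Thus small parallax does not make a model nearly convex, and we need a different reason for it to have no holes. That reason is finite rank, in either the linear sense or the following metric sense.

**Definition 1.2 (Jørgensen–Lang [2]).** Let $I=\{\pm1,\dots,\pm(n+1)\}$. A metric space is *$(n,\delta)$-hyperbolic* if for every family of points $(z_i)_{i\in I}$ there is a permutation $\pi\neq-\mathrm{id}$ of $I$ with
$$\sum_{i\in I}d(z_i,z_{-i})\le\sum_{i\in I}d(z_i,z_{\pi(i)})+2\delta .$$

For $n=1$ this is Gromov hyperbolicity. An $\ell_\infty$-product of $n$ Gromov $\delta$-hyperbolic spaces is $(n,\delta)$-hyperbolic [2, Propositions 2.2 and 2.4].

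A space is *injective* if partially defined 1-Lipschitz maps into it always have 1-Lipschitz extensions. A finite metric space has an injective hull, which is a finite polyhedral complex. The *combinatorial dimension* of $V$ is the supremum of the dimensions of the hulls of its finite subsets. Dress [3] proved that it is at most $n$ exactly when $V$ is $(n,0)$-hyperbolic; see also [2, Corollary 4.4].

### 1.2 Outline

Section 2 introduces *splicing*, the consequence of finite rank that drives the argument. Section 3 uses it to contract families of short paths. Section 4 passes from one scale to a range of scales, and Section 5 deduces the distortion gap and the theorem on groups. Section 6 returns to finite datasets. Section 7 shows that the gap must depend on $n$. The proofs are collected in the Supplementary Material.

### 1.3 Related Work

The closest result is Gromov's: a compact Euclidean set of distortion less than $\pi/(2\sqrt2)$ is contractible [4, §1.14 and Pansu's Appendix A]; see also [5]. Its proof uses the cost of walking around a round ball.

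In finite-dimensional normed spaces, work of Brown [6] and Alimov [7] gives acyclicity and contractibility for closed sets whose points are joined by paths monotone for every extreme functional. In $\ell_1^n$ this means distortion exactly one. In $\ell_\infty^n$ it is a stronger requirement. It allows no error.

For loops, the relevant obstruction is an almost isometric circle. This is the theme of Schäffer's work on girth [8] and of Hoda's strongly shortcut spaces [9]. Those arguments do not address higher homotopy groups.

Rips proved that hyperbolic groups have contractible Rips complexes, and so are of type $F_\infty$ [10, III.Γ.3]. The higher-rank groups considered in [2] act on coarsely injective spaces (see also [11]), which lie at bounded distance from their contractible hulls. We assume no such bound. In topological inference, comparable conclusions use a convexity radius [12] or density in the whole normed space [13].

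Studying a space through paths filtered by length goes back to Morse, and has a discrete relative in magnitude homology [14]. Extension over skeleta and iteration over scales are standard tools [15, 16]. The ingredients added here are splicing and its use in Theorem 3.4.

## 2 Splicing

**Definition 2.1 (Splicing).** A metric space *splices* if for every pair $x,y$ at distance $L>0$ there is $\xi\in(0,L/2)$ such that, for all $x',y'$,
$$d(x,x')=d(y',y)=\xi,\quad d(x',y)=d(x,y')=L-\xi\quad\Longrightarrow\quad d(x',y')=L-2\xi .$$

In a geodesic space this says that the beginning of any geodesic from $x$ to $y$ can be joined to the end of any other without adding length. It fails for antipodal points of a circle. The condition involves only distances, so every subspace inherits it.

**Definition 2.2 (Splicing Family).** A *splicing family* consists of classes $\mathcal V_r$ of metric spaces, for $r>0$, such that:

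- each class is closed under isometries and subspaces, and the classes increase with $r$;
- multiplying a metric by $c>0$ takes $\mathcal V_r$ into $\mathcal V_{cr}$;
- every nonprincipal ultralimit of pointed spaces $V_i\in\mathcal V_{1/i}$ splices.

**Lemma 2.3 (Splicing Lemma).** *For each $n\geq1$, the following are splicing families:*

*(a) $\mathcal V_r=$ subsets of normed spaces of dimension at most $n$;*

*(b) $\mathcal V_r=$ $(n,r)$-hyperbolic spaces;*

*(c) $\mathcal V_r=$ subsets of $\ell_\infty$-products of $n$ CAT(0) spaces.*

## 3 Spaces of Short Paths

Fix a splicing family. Constants in Sections 3 and 4 may depend on it.

Regard $K$ as a subset of an arbitrary normed space $E$, and put
$$N_t=\{z\in E:\operatorname{dist}(z,K)<t\}.$$
Every metric space embeds isometrically in some $E$. The space $E$ need not splice, and no constant depends on it.

Call $K$ *$\eta$-fine* if $K\in\mathcal V_\eta$ and $K$ has $\eta$-midpoints on $[\eta,1/\eta]$. For $a,b\in E$ and $\ell,\varepsilon>0$, let
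$$\Gamma^\ell_\varepsilon(a,b)=\{\gamma:[0,1]\to N_\varepsilon\ :\ \gamma(0)=a,\ \gamma(1)=b,\ \operatorname{Lip}\gamma\le(1+\varepsilon)\ell\},$$
with the uniform metric. All maps and families below are continuous.

**Definition 3.1 (Defect).** Let $k\ge-1$ and $\ell>0$. A number $\varepsilon>0$ is *$(k,\ell)$-admissible* if there is a *witness* $\eta>0$ with the following property. For every $\eta$-fine $K$ and all $a,b\in N_\eta$ with $\|a-b\|\le(1+\eta)\ell$, every map $S^k\to\Gamma^\ell_\eta(a,b)$ extends to a map $D^{k+1}\to\Gamma^\ell_\varepsilon(a,b)$. The *defect* $e_k(\ell)$ is the infimum of the admissible numbers.

Here $S^{-1}=\emptyset$, so the case $k=-1$ asks for a single path. Any number larger than an admissible number is admissible, and any positive number smaller than a witness is a witness.

**Lemma 3.2.** *We have $e_{-1}=0$. For $k\ge0$, the function $e_k$ is upper semicontinuous and satisfies $e_k(\ell)\le\ell$.*

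**Lemma 3.3 (Moving Endpoints).** *Let $m\ge0$ and $\ell>0$. Suppose that $e_j(\ell)=0$ for $-1\le j\le m-2$, and let $\varepsilon>e_{m-1}(\ell)$. There is $\eta\in(0,\varepsilon]$ with the following property.*

*Let $K$ be $\eta$-fine, let $(Z,A)$ be a finite simplicial pair with $\dim Z\le m$, and let $a,b:Z\to N_\eta$ satisfy $\|a-b\|\le(1+\eta)\ell$. Then every family $\gamma_z\in\Gamma^\ell_\eta(a(z),b(z))$ over $A$ extends to a family $\gamma_z\in\Gamma^\ell_\varepsilon(a(z),b(z))$ over $Z$.*

**Theorem 3.4 (Vanishing of the Defect).** *For all $k\ge-1$ and $\ell>0$, we have $e_k(\ell)=0$.*

The idea is to take a shortest sphere of paths among those that are hardest to contract, and splice the beginning of each path to the end of one fixed path. The spliced family differs from the original only on a proper subinterval. It also differs from a constant family only on a proper subinterval. Both comparisons concern shorter paths, so together they contract the sphere too cheaply.

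**Corollary 3.5 (Filling at One Scale).** *For $m\ge0$ and $\varepsilon\in(0,1)$ there is $\theta\in(0,\varepsilon]$ with the following property. Suppose that $L>0$ and that $K\in\mathcal V_{\theta L}$ has $\theta$-midpoints on $[\theta L,L/\theta]$. Then every map $h:S^m\to N_{\theta L}$ whose image has diameter at most $L$ extends to a map $D^{m+1}\to N_{\varepsilon L}$ whose image is within $2L$ of $h(S^m)$.*

## 4 Pushing Toward the Model

Corollary 3.5 leaves an error proportional to the size of the sphere. Iteration reduces that error to the smallest scale at which we have information.

**Theorem 4.1 (Pushing Theorem).** *For every splicing family and every $m\ge0$ there are $\eta_m\in(0,1]$ and $C_m\ge1$ with the following property.*

*Let $0<s\le t$, and suppose that $K\in\mathcal V_s$ has $\eta_m$-midpoints on $[s,C_mt]$. Let $(Z,A)$ be a finite simplicial pair with $\dim Z\le m$. Then for every map $f:(Z,A)\to(N_t,N_s)$ there is a map*
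$$g:Z\to N_{C_ms}\qquad\text{with}\qquad g|_A=f|_A\quad\text{and}\quad\|g-f\|\le C_mt .$$

The constants do not depend on the ratio $t/s$ or on the number of simplices of $Z$.

## 5 The Distortion Gap

If midpoints exist at all scales, the Pushing Theorem can be repeated until the map lands in $K$.

**Lemma 5.1 (Exact Filling).** *Suppose that $K$ is complete, belongs to $\mathcal V_s$ for every $s>0$, and has $\eta_m$-midpoints at all scales. For $0\le k<m$, every map $h:S^k\to K$ extends to a map $D^{k+1}\to K$ whose image has diameter at most $(1+8C_m)\operatorname{diam}h(S^k)$.*

**Theorem 5.2 (Distortion Gap).** *For every $n\ge1$ there is $\eta(n)>0$ with the following property. Let $V$ be a normed space of dimension at most $n$, or a metric space of combinatorial dimension at most $n$. If $K\subset V$ is complete and has distortion less than $1+\eta(n)$, then all homotopy groups of $K$ vanish. If $K$ is also proper, then it is an absolute retract, and hence contractible.*

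For example, no length metric on a closed manifold of positive dimension embeds in an $n$-dimensional normed space with bi-Lipschitz distortion less than $1+\eta(n)$. For injective ambient spaces, the rank hypothesis is also necessary.

**Corollary 5.3.** *An injective metric space $V$ has finite combinatorial dimension if and only if, for some $\eta>0$, every compact subset of $V$ with distortion less than $1+\eta$ is contractible.*

Let $R(K)_\alpha$ be the Rips complex whose simplices are the finite subsets of $K$ of diameter less than $2\alpha$. An action is *geometric* if it is isometric, properly discontinuous and cocompact. A group is of *type $F_\infty$* if it has a classifying space with finitely many cells in each dimension.

**Theorem 5.4 (Finiteness in Higher Rank).** *For all $n\geq 1$ and $k\geq 0$ there is $C$ with the following property. If $K$ is geodesic and $(n,\delta)$-hyperbolic, and $\alpha>\delta$, then every map $S^k\to R(K)_\alpha$ is null-homotopic in $R(K)_{C\alpha}$.*

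*Moreover, every group acting geometrically on a proper geodesic $(n,\delta)$-hyperbolic space is of type $F_\infty$, and all homotopy groups of all its asymptotic cones vanish.*

The word "geodesic" cannot be dropped. Every subgroup of a product of three finitely generated free groups is $(3,0)$-hyperbolic in the induced $\ell_\infty$ metric. Stallings's group [17] is such a subgroup, and it is finitely presented but not of type $F_\infty$.

## 6 Interpretation and Specification

The next statement requires parallax measurements on only finitely many edges. Take $E=V$, so that $N_t$ is the open $t$-offset of the model. Homology has arbitrary coefficients.

**Corollary 6.1 (Finite Certificate).** *For every $n$ there are $\eta>0$ and $C\ge1$ with the following property. Let $K$ be a closed subset of a normed space of dimension at most $n$. Let $X\subset K$ be finite, with every point of $K$ within $r>0$ of $X$. Suppose that every edge $e$ of $X$ with $\rho_V(e)\le\lambda$ satisfies*
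$$\rho_K(e)\le(1+\eta)\rho_V(e)+r .$$
*Then, in every degree $k$ and for all $Cr\le s\le t\le\lambda/C$:*

*(i) a class in $H_k(N_s)$ that vanishes in $N_t$ also vanishes in $N_{Cs}$;*

*(ii) a class in $H_k(N_t)$ is homologous in $N_{Ct}$ to a class from $N_{Cs}$.*

The edge condition holds when $X$ and $K$ are $\lambda$-locally simplicially matched in the sense of [1], since those edges then have no parallax. For a dense sample, that test therefore has a topological meaning in every norm: up to constant factors, no class of large multiplicative persistence is born or dies between $r$ and $\lambda$.

Homological matching in [1] compares death times. In Euclidean space, a separate elementary argument shows that these must differ, which gives a converse to the Void Lemma. Let $R(X,K)_\alpha$ and $R(X,V)_\alpha$ be the clique complexes on $X$ of the edges with $\rho_K<\alpha$ and $\rho_V<\alpha$, respectively.

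**Lemma 6.2 (Euclidean Delay).** *Let $V$ be Euclidean of any finite dimension, let $K\subset V$ be closed, and let $X\subset K$ be finite with every point of $K$ within $r$ of $X$. Every homology class of $R(X,K)_{0.98\alpha}$ that vanishes in $R(X,K)_\alpha$ also vanishes in $R(X,V)_{0.98\alpha+r}$.*

## 7 Example: A Loop in the Max Norm

Let $n\ge2$, give $S=\mathbb R/2n\mathbb Z$ its length metric, and define
$$F:S\to\ell_\infty^n,\qquad F(x)=(d(x,0),\dots,d(x,n-1)).$$
If $D=d(x,y)$, then
$$\min\{D,n-1\}\le\|F(x)-F(y)\|\le D. \tag{7.1}$$
Indeed, since $d(x,j+n)=n-d(x,j)$, the middle term is the maximum of $|d(y,p)-d(x,p)|$ over all integers $p$. This gives the upper bound. For the lower bound, assume $y=x+D$, and take the integer $p=x-u$ with $0\le u<1$. If $D+u\le n$, then $p$ gives the value $D$. Otherwise $p$ and $p+1$ give the differences $2n-D-2u$ and $D-2+2u$, whose mean is $n-1$.

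Thus $K=F(S)$ is a circle with intrinsic metric $S$ and distortion at most $n/(n-1)$. In Theorem 5.2 we must therefore have $\eta(n)\le1/(n-1)$. Unlike the Euclidean gap, this one closes as the dimension grows.

Now take $n=3$, and let $X$ consist of $3N$ equally spaced points, with $N$ large. By (7.1), the two Rips complexes agree for $\alpha\le1$. In that range every edge spans less than a third of the circle, so the winding number keeps the loop alive once it is born. For $\alpha>1$ an equilateral triangle kills it in both complexes. Hence Lemma 6.2 fails in $\ell_\infty^3$. The hole does produce parallax, but only on edges that appear no earlier than its death. A max-norm specification should inspect the edges themselves as well as the death times.

## Limitations

The proof gives no numerical lower bound for $\eta(n)$, and we do not know whether its true order is $1/n$. Corollary 6.1 assumes that the sample is dense in the model, which parallax alone cannot verify. For non-proper spaces we prove vanishing of homotopy groups, not contractibility. Theorem 5.4 does not assert that any single Rips complex is contractible, and our fillings are not shown to be Lipschitz.

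## A Supplementary Material: Formal Proofs

**Proof of Lemma 2.3.** Only the condition on ultralimits needs proof.

*(a)* The ultralimit embeds in a normed space of dimension at most $n$, so it suffices to show that such a space splices. Put $u=y-x$, $L=\|u\|$ and
$$J=\{v:\|v\|+\|u-v\|\le L\}.$$
This convex set contains $0$ and is symmetric about $u/2$. By finite dimensionality, $u/2$ is interior to $J$ in $W=\operatorname{span}J$. Choose $\xi\in(0,L/2)$ so that the closed $\xi$-ball of $W$ about $u/2$ lies in $J$.

Given $x',y'$ as in Definition 2.1, the vectors $v=x'-x$ and $w=y-y'$ lie in $J$ and have norm $\xi$. Hence $(u-v-w)/2\in J$. Let $\phi$ be a functional of norm one with $\phi(u)=L$. For $z\in J$, the identity $\phi(z)+\phi(u-z)=L$ forces $\phi(z)=\|z\|$. Therefore
$$\|y'-x'\|=\phi(u-v-w)=L-2\xi .$$

*(b)* There are finitely many permutations of $I$, so the ultralimit is $(n,0)$-hyperbolic. Suppose that a pair $x,y$ at distance $L>0$ violates Definition 2.1 for every $\xi$.

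For $i=1,\dots,n+1$, choose successively a depth $\xi_i$ and a violating pair $z_i=x'$, $z_{-i}=y'$ at that depth. The triangle inequality gives
$$\varphi_i:=d(z_i,z_{-i})-L+2\xi_i>0 .$$
We make the choices with $\xi_1\le L/4$ and $\xi_{i+1}<\min\{\xi_i,\varphi_i/(4n+4)\}$, and we set $\xi_{n+2}=0$. Define
$$c(i,j)=d(z_i,z_j)-L+\xi_{|i|}+\xi_{|j|}.$$
Replacing $d$ by $c$ changes every permutation sum by the same constant. We have three estimates.

- For opposite indices, $c(i,-i)=\varphi_{|i|}$.
- If $i,j$ have the same sign, then $c(i,j)\le2\xi_{|i|}+2\xi_{|j|}-L\le0$.
- If $i,j$ have opposite signs, the triangle inequalities through $x$ and through $y$ give $c(i,j)\le2\min\{\xi_{|i|},\xi_{|j|}\}$.

Let $\pi\ne-\mathrm{id}$, and let $p$ be the least positive index such that $\pi$ differs from $-\mathrm{id}$ on $\{p,-p\}$. The terms with $|i|<p$ agree in the two sums, and $\pi$ permutes the remaining indices. At most one remaining term for $\pi$ is $c(p,-p)$ or $c(-p,p)$, and every other one is at most $2\xi_{p+1}$. Thus
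$$\sum_{|i|\ge p}c(i,\pi(i))\le\varphi_p+(4n+4)\xi_{p+1}<2\varphi_p\le\sum_{|i|\ge p}c(i,-i).$$
This holds for every $\pi\ne-\mathrm{id}$, contradicting Definition 1.2.

*(c)* The ultralimit embeds in a product of the same kind. Let $d(x,y)=L$. In a factor where the distance is $L$, the points $x',y'$ must project onto the unique geodesic, at distance $L-2\xi$ from each other. In a factor where the distance is $L'<L$, their distance is at most $L'+2\xi$. This is at most $L-2\xi$ for small $\xi$. $\square$

**Proof of Lemma 3.2.** Fix $\ell,\varepsilon>0$ and $q=2^j>\ell/\varepsilon$. In an $\eta$-fine space, two points at distance $D\le1/\eta$ have a point within $(1+\eta)D/2+\eta$ of both; if $D<\eta$, use either endpoint.

Choose points of $K$ within $\eta$ of $a$ and $b$, and bisect $j$ times. This gives a chain of $q$ steps, each of length at most $\ell/q+o(1)$ as $\eta\to0$, uniformly in $K,a,b$. Replace its ends by $a,b$ and interpolate linearly. The resulting path is $(\ell+o(1))$-Lipschitz and stays within $\ell/q+o(1)$ of $K$. Hence $e_{-1}(\ell)=0$.

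Let $k\ge0$. The $(1+\eta)\ell$-Lipschitz paths from $a$ to $b$ in $E$ form a convex set. If $\varepsilon>\ell$ and $\eta$ is small, this set lies in $\Gamma^\ell_\varepsilon(a,b)$. Hence $e_k(\ell)\le\ell$.

Finally, let $\varepsilon$ be $(k,\ell)$-admissible with witness $\eta$, and let $\varepsilon'>\varepsilon$. For $\ell'$ close to $\ell$ we have $\Gamma^{\ell'}_{\eta/2}\subset\Gamma^\ell_\eta$ and $\Gamma^\ell_\varepsilon\subset\Gamma^{\ell'}_{\varepsilon'}$. So $e_k(\ell')\le\varepsilon'$, which proves upper semicontinuity. $\square$

**Proof of Lemma 3.3.** Put $\beta_m=\varepsilon$. For $j=m,m-1,\dots,0$, choose a $(j-1,\ell)$-admissible number $\varepsilon_j<\beta_j$ with a witness $\theta_j\le\varepsilon_j$, and put $\beta_{j-1}=\theta_j/2$. Set
$$\eta=\beta_{-1},\qquad\zeta=\min_j\min\{\beta_j-\varepsilon_j,\ \theta_j/2\},\qquad\kappa=\zeta\min\{1,\ell/2\}.$$
Suppose $\|v\|,\|w\|\le\kappa$. Adding $u\mapsto(1-u)v+uw$ to a path moves it by at most $\zeta$ and raises its Lipschitz constant by at most $\zeta\ell$. This shift therefore takes $\Gamma^\ell_\beta(a,b)$ into $\Gamma^\ell_{\beta+\zeta}(a+v,b+w)$.

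Subdivide $Z$ until $a$ and $b$ vary by at most $\kappa$ on each simplex. Suppose the family is defined on $A\cup Z^{(j-1)}$ with values in $\Gamma^\ell_{\beta_{j-1}}$, as it is for $j=0$. Let $\sigma$ be a $j$-simplex not in $A$, with a vertex $z_0$.

Shift the paths over $\partial\sigma$ to have endpoints $a(z_0),b(z_0)$. They now form a $(j-1)$-sphere in $\Gamma^\ell_{\theta_j}$. Fill it in $\Gamma^\ell_{\varepsilon_j}$, and shift the path over each $z\in\sigma$ back to the endpoints $a(z),b(z)$. This extends the family over $\sigma$ with values in $\Gamma^\ell_{\beta_j}$. Induction on $j$ finishes the proof. $\square$

**Proof of Theorem 3.4.** We use induction on $k$, starting from Lemma 3.2. Let $k\ge0$, assume that $e_j=0$ for $j<k$, and suppose that $e_k(\Lambda)>0$ for some $\Lambda$.

*An extremal sequence.* By Lemma 3.2, the sets $\{\ell\le\Lambda:e_k(\ell)\ge c\}$ are compact for $c>0$. So $e_k$ attains a maximum $\Delta>0$ on $(0,\Lambda]$, and there is a least $\ell$ at which it does.

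For large $i$, the number $\Delta-1/i$ is not admissible. There are therefore a $(1/i)$-fine space $K_i$, endpoints $a_i,b_i$, and a family
$$\gamma^i_z\in\Gamma^\ell_{1/i}(a_i,b_i),\qquad z\in S^k,$$
that has no filling in $\Gamma^\ell_{\Delta-1/i}(a_i,b_i)$.

Fix a nonprincipal ultrafilter $\omega$. Let $M$ be the ultralimit of the $K_i$, based within $1/i$ of $a_i$. Then $M$ splices. A sequence of points within $1/i$ of $K_i$, and at bounded distance from $a_i$, determines a point of $M$. Let $x$ and $y$ be the points determined by $a_i$ and $b_i$. Then $d(x,y)\le\ell$.

*The splicing time.* If $d(x,y)<\ell$, put $\tau=(\ell-d(x,y))/(4\ell)$. If $d(x,y)=\ell$, put $\tau=\xi/\ell$, with $\xi$ from Definition 2.1. In both cases $0<\tau<1/2$. We claim that
$$\lim_\omega\ \max_{z,z'\in S^k}\|\gamma^i_z(\tau)-\gamma^i_{z'}(1-\tau)\|\le(1-2\tau)\ell . \tag{A.1}$$
Choose a maximizing pair for each $i$, and let $x',y'\in M$ be the limits of the two points. Then
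$$d(x,x'),\ d(y',y)\le\tau\ell,\qquad d(x',y),\ d(x,y')\le(1-\tau)\ell .$$
In the first case, $d(x',y')\le d(x,y)+2\tau\ell=(1-2\tau)\ell$. In the second case, all four inequalities are equalities, and splicing gives (A.1).

*Choice of constants.* Put $\ell_1=(1-\tau)\ell$ and $\ell_2=(1-2\tau)\ell$. By minimality of $\ell$, we can choose $\varepsilon$ with $e_k(\ell_1)<\varepsilon<\Delta$. Let $\mu$ be given by Lemma 3.3 for the parameters $(k+1,\ell_1,\varepsilon)$. Let $\nu$ be given by the same lemma for $(k,\ell_2,\mu)$. The induction hypothesis permits both applications, and $\nu\le\mu\le\varepsilon$.

Fix one $i$ for which $1/i\le\min\{\nu,\Delta-\varepsilon\}$ and the maximum in (A.1) is at most $(1+\nu)\ell_2$. Drop $i$ from the notation, and fix a base point $*\in S^k$.

*The spliced family.* Lemma 3.3, with $Z=S^k$ and $A=\emptyset$, gives a family
$$\sigma_z\in\Gamma^{\ell_2}_\mu\big(\gamma_z(\tau),\gamma_*(1-\tau)\big).$$
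Define $\chi_z\in\Gamma^\ell_\mu(a,b)$ by
$$\chi_z(u)=\begin{cases}\gamma_z(u),&0\le u\le\tau,\\ \sigma_z\big(\tfrac{u-\tau}{1-2\tau}\big),&\tau\le u\le1-\tau,\\ \gamma_*(u),&1-\tau\le u\le1.\end{cases}$$

*Two homotopies.* The restrictions of $\gamma_z$ and $\chi_z$ to $[\tau,1]$, reparametrized by $[0,1]$, both lie in $\Gamma^{\ell_1}_\mu(\gamma_z(\tau),b)$. Apply Lemma 3.3 with $Z=S^k\times[0,1]$ and $A=S^k\times\{0,1\}$. It joins the two restrictions through $\Gamma^{\ell_1}_\varepsilon(\gamma_z(\tau),b)$, continuously in $z$. Restoring the parametrization and the common initial piece gives a homotopy from $\gamma$ to $\chi$ in $\Gamma^\ell_\varepsilon(a,b)$.

Likewise, $\chi_z$ and $\gamma_*$ agree on $[1-\tau,1]$. The same argument on $[0,1-\tau]$ joins $\chi$ to the constant family $\gamma_*$ in $\Gamma^\ell_\varepsilon(a,b)$.

Thus $\gamma$ has a filling in $\Gamma^\ell_\varepsilon\subset\Gamma^\ell_{\Delta-1/i}$, a contradiction. $\square$

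**Proof of Corollary 3.5.** Rescale so that $L=1$. By Theorem 3.4, Lemma 3.3 applies with $\ell=1$; let $\theta$ be its constant. Take $Z=S^m$, $A=\emptyset$, $a\equiv h(*)$ and $b=h$. The resulting paths define the extension $uz\mapsto\gamma_z(u)$, for $u\in[0,1]$ and $z\in S^m$. Each path starts at $h(*)$ and has length at most $2$. $\square$

**Proof of Theorem 4.1.** For $m=0$, move each vertex outside $A$ to a point of $K$ within distance $t$. This gives $C_0=\eta_0=1$.

Assume the theorem for $m$, and write $C=C_m$. Put $\varepsilon=1/(8C+4)$, and take $\theta$ from Corollary 3.5. Set
$$\eta_{m+1}=\min\{\eta_m,\theta\},\qquad T=\max\{2C^3,\ C/\theta\},\qquad B=\max\{12,\ 2/\theta,\ C^2+T\}.$$

*Claim.* Let $L\ge s$, and let $K\in\mathcal V_s$ have $\eta_{m+1}$-midpoints on $[s,BL]$. Then every map $h:S^m\to N_{C^2s}$ whose image has diameter at most $L$ has a filling in $N_{Bs}$ that stays within $BL$ of $h(S^m)$.

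We use induction on the least $j\ge0$ with $L\le2^jTs$. If $L\le Ts$, cone $h$ linearly to one of its values. Otherwise we proceed in three steps.

1. Apply the theorem for $m$ to $h$, with scales $(s,C^2s)$ and $A=\emptyset$. This gives $h':S^m\to N_{Cs}$ with $\|h'-h\|\le C^3s\le L/2$. The linear homotopy from $h$ to $h'$ lies in $N_{(C^2+C^3)s}\subset N_{Bs}$. The image of $h'$ has diameter at most $2L$.

2. Since $Cs\le\theta L$, Corollary 3.5 applies at scale $2L$. It extends $h'$ to a map $H:D^{m+1}\to N_{2\varepsilon L}$ that stays within $5L$ of $h(S^m)$.

3. Triangulate the ball so that $H$ varies by at most $2\varepsilon L$ on each simplex. Apply the theorem for $m$ to the $m$-skeleton, relative to $S^m$, with scales $(Cs,2\varepsilon L)$. This gives a map $H'$ from the skeleton to $N_{C^2s}$ that extends $h'$ and satisfies $\|H'-H\|\le2C\varepsilon L$.

Every midpoint condition used in these steps lies within $[s,BL]$.

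For each $(m+1)$-simplex $\sigma$, the set $H'(\partial\sigma)$ has diameter at most $(2+4C)\varepsilon L=L/2$. Also $L/2\ge s$. The claim for $L/2$ fills each such boundary in $N_{Bs}$. These fillings stay within $BL/2+6L\le BL$ of $h(S^m)$. Attaching the homotopy from step 1 proves the claim.

Now let $f$ be as in the theorem, with $\dim Z\le m+1$, and set $C_{m+1}=(B+1)(2C+1)$. Subdivide so that $f$ varies by at most $t$ on each simplex. Define $g$ on $Z^{(m)}$ by the theorem for $m$, relative to $A^{(m)}$, and put $g=f$ on $A$.

For each remaining simplex $\sigma$, the set $g(\partial\sigma)$ lies in $N_{Cs}$ and has diameter at most $L=(2C+1)t$. Fill it using the claim. Then $g(Z)\subset N_{Bs}$, and
$$\|g-f\|\le BL+(C+1)t\le C_{m+1}t .\qquad\square$$

**Proof of Lemma 5.1.** Embed $K$ in a Banach space, where it is closed. We may assume that $h$ is not constant. Put $t_j=2^{1-j}\operatorname{diam}h(S^k)$. Coning $h$ to one of its values gives $f_0:D^{k+1}\to N_{t_0}$.

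Given an extension $f_j$ into $N_{t_j}$, apply Theorem 4.1 with $A=S^k$, $t=t_j$ and $s=t_j/(2C_m)$. We obtain an extension $f_{j+1}$ into $N_{t_{j+1}}$ with $\|f_{j+1}-f_j\|\le C_mt_j$. The uniform limit takes values in $K$ and is within $2C_mt_0$ of $f_0$. This gives the diameter bound. $\square$

**Proof of Theorem 5.2.** Let $\eta(n)$ be the smaller of the constants $\eta_{n+1}$ for families (a) and (b) of Lemma 2.3. The distortion bound gives $\eta(n)$-midpoints at all scales. By Lemma 5.1, $K$ is $n$-connected and locally $n$-connected.

We use two classical facts about a metrizable space with these properties, due to Kuratowski and Dugundji [18, Chapter V]. First, maps into it extend from closed subsets of metrizable spaces of dimension at most $n+1$. Second, if its own dimension is at most $n$, it is an absolute retract.

Every compact $Y\subset K$ has covering dimension at most $n$. This is clear in the normed case. In the other case, take a finite $\kappa$-net in $Y$. Its inclusion into its injective hull extends to a 1-Lipschitz map on $Y$, whose fibers have diameter at most $4\kappa$. The hull is a polyhedron of dimension at most $n$. A compact metric space that has maps with arbitrarily small fibers to such polyhedra has dimension at most $n$ [19, §1.10].

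Apply the extension property to $Y\times\{0,1\}\subset Y\times[0,1]$. It shows that $Y$ contracts in $K$. Every sphere has compact image, so all homotopy groups of $K$ vanish.

If $K$ is proper, it is a countable union of compact sets. The countable sum theorem [19, §1.5] gives $\dim K\le n$, so $K$ is an absolute retract. $\square$

**Proof of Corollary 5.3.** One direction is Theorem 5.2. For the other, an injective space of combinatorial dimension at least $n$ contains an isometric copy of a nonempty open subset of $\ell_\infty^n$ [2, Proposition 3.2]. It therefore contains a rescaled copy of the circle in Section 7. If the combinatorial dimension is infinite, these circles have distortion tending to one. $\square$

**Proof of Theorem 5.4.** Embed $K$ isometrically in $E=\ell_\infty(K)$. Finitely many open $\alpha$-balls of $E$ have a common point exactly when their centers are pairwise less than $2\alpha$ apart. The nerve theorem gives homotopy equivalences $R(K)_\alpha\simeq N_\alpha$ that commute up to homotopy with the inclusions [20].

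A $k$-sphere in $N_\alpha$ has a linear filling in some $N_t$. The space $K$ lies in the class $\mathcal V_\alpha$ of family (b) and has exact midpoints. Theorem 4.1, with $s=\alpha$, therefore gives a filling in $N_{C_{k+1}\alpha}$.

Now let $G$ act geometrically on a proper such $K$. By the Švarc–Milnor lemma [10, I.8.19], $G$ is finitely generated and quasi-isometric to $K$. Each asymptotic cone of $G$ is thus homeomorphic to one of $K$. The latter is complete, geodesic and $(n,0)$-hyperbolic, so its homotopy groups vanish by Theorem 5.2.

Riley [16] proved that a finitely generated group whose asymptotic cones are all $k$-connected is of type $F_{k+1}$. This applies for every $k$, so $G$ is of type $F_\infty$. $\square$

**Proof of Corollary 6.1.** Use the constants of Theorem 4.1 for family (a). Put $\eta=\eta_n/2$ and $C=\max\{8/\eta,\ C_n+1\}$.

Let $x,y\in K$ be at distance $D\in[Cr,\lambda]$. Choose sample points within $r$ of them. Their edge has $\rho_V\le D/2+r\le\lambda$. The midpoint of a shortest path in $K$ between these sample points is at distance at most
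$$(1+\eta)(D/2+r)+2r\le(1+\eta)D/2+4r\le(1+\eta_n)D/2$$
from both $x$ and $y$. So $K$ has $\eta_n$-midpoints on $[s,C_nt]$.

The offsets are open subsets of a space of dimension at most $n$, so only degrees $k<n$ matter.

For (i), a cycle in $N_s$ and its filling in $N_t$ are carried by a finite simplicial pair of dimension at most $n$. Theorem 4.1 moves the filling into $N_{C_ns}$ and fixes the cycle.

For (ii), apply Theorem 4.1 with $A=\emptyset$ to a finite $k$-complex carrying the cycle. The linear homotopy from $f$ to $g$ stays in $N_{(C_n+1)t}$. $\square$

**Proof of Lemma 6.2.** Rescale so that $2\alpha=1$, and put $\Sigma=R(X,K)_\alpha$. Call an edge $xy$ of $\Sigma$ *long* if $|x-y|\ge0.98$. For a long edge, let $c=(x+y)/2$, and let $p$ be the midpoint of a shortest path in $K$ from $x$ to $y$. The parallelogram law gives
$$|p-c|^2\le0.25-0.49^2<0.1^2 .$$
If a vertex $z$ shares a simplex with $xy$, then $|z-c|^2\le1-0.49^2<0.872^2$. Hence $|z-p|<0.972$.

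If another long edge $x'y'$ shares a simplex with $xy$, with corresponding points $c',p'$, then
$$4|c-c'|^2=|x-x'|^2+|x-y'|^2+|y-x'|^2+|y-y'|^2-|x-y|^2-|x'-y'|^2\le4-2(0.98)^2 .$$
So $|c-c'|<0.721$ and $|p-p'|<0.921$.

Stellarly subdivide the long edges of $\Sigma$, one at a time. Fix the old vertices, and send each new vertex to a point of $X$ within $r$ of its $p$. Every edge of the subdivision is either an old edge that is not long, or one of the two kinds just estimated. We thus obtain a simplicial map into $R(X,V)_{0.98\alpha+r}$.

The subcomplex $R(X,K)_{0.98\alpha}$ has no long edges, so the map restricts to the inclusion there. That inclusion therefore factors through $\Sigma$. $\square$

## B Supplementary Material: Table of Symbols

| Notation | Plain Meaning | First Appearance |
|---|---|---|
| $\rho_V(e),\ \rho_K(e)$ | Half the ambient and intrinsic lengths of an edge | §1 |
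| $\mathcal V_r$ | Member of a splicing family at scale $r$ | §2 |
| $N_t$ | Open $t$-offset of $K$ in a normed space | §3 |
| $\Gamma^\ell_\varepsilon(a,b)$ | Paths near $K$ with speed at most $(1+\varepsilon)\ell$ | §3 |
| $e_k(\ell)$ | Error needed to fill a $k$-sphere of paths | §3 |
| $\eta_m,\ C_m$ | Constants of the Pushing Theorem | §4 |
| $\eta(n)$ | Distortion gap in rank $n$ | §5 |
| $R(K)_\alpha$ | Open Rips complex at radius $\alpha$ | §5 |
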